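\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\def\R{{\mathbb R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\esum}{+_{\rm e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\begin{document}
\begin{center}
{\large\sc The Three Critical Exponents of the Extended\\
Forward-Backward Algorithm on Bounded Convex Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
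\end{center}

\medbreak\noindent
\textbf{Abstract.}
The extended forward-backward algorithm of Lassonde and Nagesseur allows the
forward directions to grow like the inverse of a tolerance $\eps_n$. Their
theorem gives weak convergence in average for step sizes in
$\ell^{4/3}\setminus\ell^1$. For every bounded closed convex constraint set $C$
with more than one point in a Hilbert space, we find the largest exponent that
can replace $4/3$, when step sizes and tolerances are nonincreasing and fixed in
advance. It is $4/3$ if $C$ has empty relative interior. Otherwise it is $3/2$
if the relative boundary of $C$ contains a segment, and $2$ if it does not. The
counterexamples are convex minimization problems, and they cover the borderline
step sizes $n^{-3/4}$, $n^{-2/3}$ and $n^{-1/2}$. In infinite dimension, with
unbounded sets allowed, we also show that the known sufficient conditions on the
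parameters are necessary, even for forward directions of least norm.

\medbreak\noindent
\textbf{Keywords:} forward-backward algorithm, $\eps$-enlargement, extended sum,
step size, relative interior, convergence in average, counterexample.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 47J25, 47H05, 90C25, 52A07.

\section{Introduction}

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $\Hcal$,
and consider the inclusion
\begin{equation}\label{basic}
0\in (A\esum B)(x),
\end{equation}
where $A\esum B$ is the extended sum of Revalski-Th\'era \cite{RT02}. The model
case is $A=\partial\delta_C$ and $B=\partial f$, with $\delta_C$ the indicator of
a closed convex set $C$ and $f$ a lower semicontinuous convex function finite on
$C$. Then (\ref{basic}) says that $x$ minimizes $f$ over $C$, whether or not a
qualification condition holds.

For the usual sum, Bruck \cite{Bru77} and Passty \cite{Pas79} proved the weak
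convergence in average of forward-backward iterations with bounded forward
directions and step sizes in $\ell^2\setminus\ell^1$. To solve (\ref{basic}),
Lassonde-Nagesseur \cite{LN13} take the forward direction in an enlargement of $B$:
\begin{equation}\label{alg}
x_{n+1}=(I+\lambda_nA)^{-1}(x_n-\lambda_nu_n),\qquad u_n\in B^{\eps_n}x_n .
\end{equation}
Bounded directions may fail to exist, so they only ask that
$\|u_n\|=O(1/\eps_n)$. In return, their proof needs
\begin{equation}\label{LN}
\sum\lambda_n\eps_n<\infty,\qquad \sum(\lambda_n/\eps_n)^2<\infty .
\end{equation}
By H\"older's inequality, (\ref{LN}) forces $\sum\lambda_n^{4/3}<\infty$. Thus
$4/3$ is the limit of that proof. The question is whether it is also the limit
of the algorithm.

Later analyses of proximal subgradient methods, such as Bello Cruz \cite{BC14}
and D\'{\i}az Mill\'an-Pent\'on Machado \cite{DP18}, assume bounded subgradients.
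Xia-Zhang-Zhu \cite{XZZ24} allow unbounded ones, but they adapt the steps to the
subgradients and estimate function values. On the negative side,
R\'{\i}os-Zertuche \cite{RZ22} constructs nonconvergent subgradient sequences for
nonconvex Lipschitz functions, and Harvey-Liaw-Randhawa \cite{HLR24} bound from
below the error of the last iterate for convex Lipschitz functions. We know of no
earlier result that improves the exponent $4/3$ or proves it optimal.

We show here that the answer depends on the shape of the set $C=\D(A)$, and that
for bounded closed convex sets with more than one point there are just three
possible answers (Theorem \ref{main}). Take $\lambda_n=n^{-\alpha}$ with
$0<\alpha\le1$. Then the conclusion of \cite{LN13} holds on $C$, under the other
hypotheses of that paper and for some choice of $\eps_n\searrow0$, exactly in the
following range.
\begin{center}
\begin{tabular}{lll}
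relative interior of $C$ & example & range\\ \hline
nonempty, no segment in the boundary & ball & $\alpha>1/2$\\
nonempty, a segment in the boundary & square & $\alpha>2/3$\\
empty & $\{0\le x\le1\}\subset L^2(0,1)$ & $\alpha>3/4$
\end{tabular}
\end{center}
So the exponent $4/3$ can be improved on each of these sets that is
finite-dimensional, and it cannot be improved on any infinite-dimensional compact
convex set.

The main work is to build a divergent sequence inside an arbitrary given set.
These sequences use the freedom, left by (\ref{alg}), to select $u_n$
unfavorably. When the set may be chosen too, and may be unbounded, we prove more
(Theorem \ref{exact}): in infinite dimension, (\ref{LN}) is necessary for
arbitrary step sizes, even if $u_n$ is always the element of least norm of
$B^{\eps_n}x_n$.

\section{Tools}

For a closed convex set $C$ we write $P_C$ for the projection onto $C$, and for a
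closed subspace $V$ we write $B_V$ for its closed unit ball. We put
$t_+=\max\{t,0\}$. The \emph{relative interior} $\ri C$ of a set $C$ is its
interior in its closed affine hull. Segments always have distinct endpoints.

The \emph{$\eps$-enlargement} and the \emph{extended sum} are defined by
\[
B^\eps x=\{u:\la v-u,y-x\ra\ge-\eps\ \ \forall (y,v)\in B\},\qquad
(A\esum B)(x)=\bigcap_{\eps>0}\overline{A^\eps x+B^\eps x}.
\]
We use the following known facts. If $B$ is maximal monotone, then \cite{BS99}
\begin{equation}\label{transport}
\la v-u,y-x\ra\ge-(\sqrt{\eps}+\sqrt{\eta})^2\qquad
\mbox{for } u\in B^{\eps}x,\ v\in B^{\eta}y .
\end{equation}
The extended sum of two maximal monotone operators is a monotone extension of
their usual sum \cite{GLR06}. For proper lower semicontinuous convex functions
whose domains meet, $\partial f\esum\partial g=\partial(f+g)$ \cite{RT02}. If
$f(x)<\infty$ and $\eps>0$, then $(\partial f)^\eps x$ contains the nonempty
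$\eps$-subdifferential $\partial_\eps f(x)$.

\ps
We call \emph{problem} a pair $(A,B)$ of maximal monotone operators satisfying
the standing assumptions of \cite{LN13}: the operator $T=A\esum B$ is maximal
monotone, the set $\Scal=T^{-1}(0)$ is nonempty, and
$\D(A)\subset\bigcap_{\eps>0}\D(B^\eps)$. \emph{Step sizes} are positive numbers
$(\lambda_n)_{n\ge1}$ with $\sum\lambda_n=\infty$. \emph{Tolerances} are positive
numbers $(\eps_n)_{n\ge1}$ that are nonincreasing and tend to $0$. A \emph{run} is
a sequence $(x_n,u_n)_{n\ge1}$ satisfying (\ref{alg}) with $x_1\in\D(A)$. Put
\[
h_n=\frac{\lambda_n}{\eps_n},\qquad \sigma_n=\sum_{i=1}^n\lambda_i,\qquad
\xb_n=\frac1{\sigma_n}\sum_{i=1}^n\lambda_ix_i .
\]
A run \emph{converges in average} if $(\xb_n)$ converges weakly to a point of
$\Scal$. The hypotheses considered in \cite{LN13} are:
\ps\noindent
(H1) $\sup_n\eps_n\|u_n\|<\infty$.

\noindent
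(H2) Each $x\in\Scal$ admits $M>0$ with
$0\in\overline{A^{\eps_n}x+(B^{\eps_n}x\cap(M/\eps_n)B_\Hcal)}$ for all $n$.

\noindent
(H2') $\Scal=(A+B)^{-1}(0)$.
\ps\noindent
Condition (H2') implies (H2). If $f\ge0$ is lower semicontinuous, convex, finite
on a closed convex set $C$ and zero at some point of $C$, then
$(\partial\delta_C,\partial f)$ is a problem satisfying (H2'). Indeed,
$\Scal=\{x\in C:f(x)=0\}$, and both operators contain $0$ at such points.

\begin{theorem}[{\cite[Theorem 3.1 and Remark 3.3]{LN13}}]\label{source}
Under {\rm(\ref{LN})} and {\rm(H2)}, every run satisfying {\rm(H1)} converges in
average.
\end{theorem}

The next two propositions describe what the presence and the absence of a
relative interior give us. Part (i) of the first adapts the standard proof that
monotone operators are locally bounded, see Borwein-Fitzpatrick \cite{BF89}.

\begin{proposition}\label{interior}
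Let $(A,B)$ be a problem, let $V$ be the closed span of $\D(A)-\D(A)$, and let
$z\in\ri\D(A)$.

{\rm(i)} There are $r,K>0$ such that, for $x\in z+V$ and $u\in A^1x\cup B^1x$,
\[
r\|P_Vu\|\le\la u,x-z\ra+K(1+\|x-z\|).
\]

{\rm(ii)} For every $(x,y)\in T$ there is $w\in Ax$ such that, for $x'\in\D(A)$,
$\eps>0$ and $u\in B^\eps x'$,
\[
\la u+w,x'-x\ra\ge\la y,x'-x\ra-\eps .
\]
\end{proposition}

\proof
(i) For $y\in z+V$, let $\phi(y)$ be the supremum of $\la u,y-x\ra/(1+\|x-z\|)$
over the pairs $(x,u)$ in the statement. The function $\phi$ is convex and lower
semicontinuous. It is finite on $\D(A)$ by (\ref{transport}), because $A^1y$ and
$B^1y$ are nonempty there. By Baire's theorem it is bounded above by some $K>0$
on a ball $z+rB_V$. Taking the supremum over this ball gives (i).

(ii) Maximality gives $Ax'+V^\perp=Ax'$ for all $x'$. Hence $A^1x\ne\emptyset$
forces $x\in z+V$. Choose $a_i\in A^{1/i}x$ and $b_i\in B^{1/i}x$ with
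$a_i+b_i\to y$. Adding the inequalities (i) for $a_i$ and $b_i$ shows that
$(P_Va_i)$ is bounded. Passing to a subsequence, let $w$ be its weak limit. For
$x'\in\D(A)$ we have $x'-x\in V$, so
\[
\la a_i,x'-x\ra\to\la w,x'-x\ra,\qquad \la b_i,x'-x\ra\to\la y-w,x'-x\ra .
\]
The first limit and the maximality of $A$ give $w\in Ax$. The second, together
with $\la u-b_i,x'-x\ra\ge-(\sqrt\eps+i^{-1/2})^2$, gives the inequality.
\cqfd

Now let $C$ be a bounded closed convex set containing $0$, with closed span $V$.
The set $E=C-C$ is convex, symmetric and weakly compact. Its gauge $|\cdot|$ is a
norm on $X=\operatorname{span}E$. Put $|e|_*=\sup_{x\in E}\la e,x\ra$, so that
$|\la x,e\ra|\le|x|\,|e|_*$ for $x\in X$. For a unit vector $e\in X$, the number
$|e|_*$ is the width of $C$ in the direction $e$, and $1/|e|$ is the length of the
longest chord of $C$ parallel to $e$. Part (i) below is an elementary relative of
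the Lions-Peetre theorem on interpolation between a space and its dual, see
\cite{CS98}.

\begin{proposition}\label{geometry}
Assume $\ri C=\emptyset$.

{\rm(i)} Suppose $E$ has empty interior in $V$. For every finite-dimensional
subspace $F\subset X$, the infimum of $|e|\,|e|_*^2$ over the unit vectors
$e\in X\cap F^\perp$ is $0$.

{\rm(ii)} Suppose $E\supset rB_V$ with $r>0$, and let $e_0\in V$. There are an
orthonormal sequence $(e_i)_{i\ge1}$ orthogonal to $e_0$ and points $q_i\in C$ with
\[
q_i+re_i\in C,\qquad \inf_{x\in C}\la e_i,x\ra\ge-2^{-i},\qquad
|\la e_i,q_l\ra|\le2^{-i}\ \mbox{ for } l\ne i .
\]
\end{proposition}

\proof
(i) First let $F=\{0\}$, and suppose on the contrary that
$\|x\|^3\le K|x|\,|x|_*^2$ on $X$. For a unit vector $v\in V$ put
$v_j=P_{2^jE}\,v$. Then $v_j\to v$, and the characterization of projections gives
$2^j|v-v_j|_*=\la v-v_j,v_j\ra\le1$. Therefore
\[
|v_{j+1}-v_j|\le3\cdot2^j,\qquad |v_{j+1}-v_j|_*\le2^{1-j},\qquad
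\|v_{j+1}-v_j\|^3\le12K\,2^{-j}.
\]
So there is $J$, independent of $v$, with $\|v-v_J\|\le1/2$. It follows that
$2^J|v|_*\ge\la v,v_J\ra\ge1/2$. By separation, $E\supset2^{-J-1}B_V$, a
contradiction.

For general $F$, let $e$ run through unit vectors of $X$ with $|e|\,|e|_*^2\to0$.
Since $|e|\,|e|_*\ge1$, we have $|e|_*\to0$ and $|e|\to\infty$. Expanding $P_Fe$ in
an orthonormal basis of $F$ shows that $\|P_Fe\|$, $|P_Fe|$ and $|P_Fe|_*$ are
$O(|e|_*)$. Hence the vectors $e-P_Fe$, once normalized, prove (i).

(ii) We claim that for each finite-dimensional $F\subset V$ and each $\eta>0$,
some unit vector $e\in W=V\cap F^\perp$ satisfies $\inf_C\la e,\cdot\ra\ge-\eta$.
If not, the closed convex set $P_WC$ contains $\eta B_W$. As $C$ is bounded, we
get $\eta B_V\subset C+RB_F$ for some $R$. By averaging chords of $C$ parallel to
the vectors of a basis of $F$, we see that $tC$ contains a translate of $RB_F$ for
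large $t$. Then $C+tC=(1+t)C$ has an interior point in $V$, a contradiction.

Using the claim, choose inductively a unit vector $e_i\in V$ orthogonal to
$e_0,\dots,e_{i-1}$ and $q_1,\dots,q_{i-1}$ with
$\inf_C\la e_i,\cdot\ra\ge-2^{-i}$, and then $q_i\in C$ with $q_i+re_i\in C$.
Extract a subsequence along which $(q_i)$ has a weak limit $q$. Since
$\la e_i,q\ra\to0$, a second extraction gives $|\la e_i,q\ra|\le2^{-i-1}$ and
$|\la e_i,q_l-q\ra|\le2^{-i-1}$ for $l>i$. For $l<i$ we have $\la e_i,q_l\ra=0$.
\cqfd

\section{Critical exponents}

For a bounded closed convex set $C\subset\Hcal$ with more than one point, define
\[
p(C)=\begin{cases}
2 & \mbox{if $\ri C\ne\emptyset$ and $C\setminus\ri C$ contains no segment,}\\
3/2 & \mbox{if $\ri C\ne\emptyset$ and $C\setminus\ri C$ contains a segment,}\\
4/3 & \mbox{if $\ri C=\emptyset$.}
\end{cases}
\]
The main theorem says that $p(C)$ is the critical exponent on $C$.

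\begin{theorem}\label{main}
Let $C\subset\Hcal$ be a bounded closed convex set with more than one point, and
let $p=p(C)$.

{\rm(a)} Let $(\lambda_n)$ be nonincreasing step sizes with
$\sum\lambda_n^p<\infty$. There are tolerances, depending only on $(\lambda_n)$
and $p$, with the following property: for every problem with $\D(A)=C$ satisfying
{\rm(H2)}, every run satisfying {\rm(H1)} converges in average. If $p>4/3$, then
{\rm(H2)} is not needed.

{\rm(b)} Let $\lambda_n=n^{-\alpha}$ with $0<\alpha\le1/p$, and let $(\eps_n)$ be
any tolerances. There is a lower semicontinuous convex function
$f:\Hcal\to[0,+\infty]$, whose restriction to $C$ is finite and continuous, such
that $(\partial\delta_C,\partial f)$ is a problem satisfying {\rm(H2')} and has a
run satisfying {\rm(H1)} for which $(\xb_n)$ has no weak limit. If
$\sum\lambda_n\eps_n<\infty$, this run uses exact subgradients
$u_n\in\partial f(x_n)$.
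\end{theorem}

Part (b) is proved in Section \ref{divergent}. Part (a) rests on the next
proposition. An interior point bounds the total length of the forward steps, as
it does for evolution equations (see Brezis \cite{Bre73}), so only few of them can
be as long as (H1) permits.

\begin{proposition}\label{convergence}
Let $(A,B)$ be a problem with $\ri\D(A)\ne\emptyset$. Assume that
$\sum\lambda_n\eps_n<\infty$ and that one of the following holds:

{\rm(i)} $(h_n)$ is nonincreasing and $\sum\lambda_nh_n<\infty$;

{\rm(ii)} $h_n\to0$, and $\D(A)$ is a bounded closed convex set $C$ with $p(C)=2$.

\noindent
Then every run satisfying {\rm(H1)} converges in average.
\end{proposition}

\proof
In both cases $h_n\to0$, so $\sum\lambda_n^2=\sum\lambda_n\eps_nh_n<\infty$. With
the notation of Proposition \ref{interior}, put $\kappa_n=\lambda_n\|P_Vu_n\|$. By
(H1), $\kappa_n\le Mh_n$ for some $M$. Since the values of $A$ are invariant under
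translation by $V^\perp$, we may replace $u_n$ by $P_Vu_n$ in the resolvent step.
Resolvents are nonexpansive, so for $(x,w)\in A$,
\begin{equation}\label{step}
\|x_{n+1}-x\|^2\le\|x_n-x\|^2-2\lambda_n\la u_n+w,x_n-x\ra
+2\kappa_n^2+2\lambda_n^2\|w\|^2 .
\end{equation}
By Proposition \ref{interior}(ii), for each $(x,y)\in T$ there is a summable
sequence $\gamma_n\ge0$ with
\begin{equation}\label{fejer}
2\lambda_n\la y,x_n-x\ra\le\|x_n-x\|^2-\|x_{n+1}-x\|^2+2\kappa_n^2+\gamma_n .
\end{equation}
Suppose $\sum_{i\le n}\kappa_i^2=o(\sigma_n)$. Summing (\ref{fejer}) shows that
every weak sequential cluster point $\xb$ of $(\xb_n)$ satisfies
$\la y,x-\xb\ra\ge0$ for all $(x,y)\in T$, so $\xb\in\Scal$. Suppose moreover that
$\sum\kappa_n^2<\infty$. Then (\ref{fejer}) with $y=0$ shows that $\|x_n-x\|$ has a
limit for each $x\in\Scal$. By Passty's version of Opial's lemma \cite{Pas79},
these two properties imply convergence in average.

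Put $F_n=\|x_n-z\|^2$. Apply (\ref{step}) at $x=z$, and use Proposition
\ref{interior}(i) and $\kappa_n\to0$. We get a constant $K'$ such that, for large $n$,
\begin{equation}\label{length}
r\kappa_n\le F_n-F_{n+1}+K'\lambda_n(1+F_n).
\end{equation}

(i) Let $c=2M/r$. Multiplying (\ref{length}) by $ch_n$ and using $h_{n+1}\le h_n$
gives
\begin{equation}\label{square}
2\kappa_n^2\le c(h_nF_n-h_{n+1}F_{n+1})+cK'\lambda_nh_n(1+F_n).
\end{equation}
Fix $x\in\Scal$ and put $W_n=\|x_n-x\|^2+ch_nF_n$. By (\ref{fejer}) and
(\ref{square}),
\[
W_{n+1}\le W_n+\gamma_n+cK'\lambda_nh_n\,(1+2\|x-z\|^2+2W_n).
\]
As $\sum\lambda_nh_n<\infty$, the sequence $(W_n)$ is bounded, and so is $(F_n)$.
Summing (\ref{square}) now yields $\sum\kappa_n^2<\infty$.

(ii) Here $(F_n)$ is bounded, so (\ref{length}) gives
$\sum_{i\le n}\kappa_i=O(\sigma_n)$, hence $\sum_{i\le n}\kappa_i^2=o(\sigma_n)$.
The weak sequential cluster points of the bounded sequence $(\xb_n)$ thus lie in
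$\Scal$. This settles the case where $\Scal$ is a singleton.

Otherwise the convex set $\Scal$ contains a segment. It lies in $C$ by Proposition
\ref{interior}(ii), so it meets $\ri C$, and we may take $z\in\Scal$. Let $w$
correspond to $(z,0)\in T$. Proposition \ref{interior} gives a constant $L$ with
\[
d_n:=\la u_n+w,x_n-z\ra\ge\max\{-\eps_n,\ r\|P_Vu_n\|-L\}
\]
for large $n$. If $r\|P_Vu_n\|\ge2L$, then
$2\lambda_nd_n\ge r\kappa_n\ge3\kappa_n^2$ for large $n$. If not, then
$\kappa_n\le2L\lambda_n/r$. In either case (\ref{step}) gives
$\kappa_n^2\le F_n-F_{n+1}+2\lambda_n\eps_n+O(\lambda_n^2)$, so
$\sum\kappa_n^2<\infty$.
\cqfd

\noindent{\bf Proof of Theorem \ref{main}(a).}
For $p=4/3$, apply Theorem \ref{source} with $\eps_n=\lambda_n^{1/3}$. For
$p=3/2$, apply Proposition \ref{convergence}(i) with $\eps_n=\lambda_n^{1/2}$. For
$p=2$, dominated convergence gives integers $n_j$ with
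$\sum_n\lambda_n\lambda_{\max\{n,n_j\}}\le2^{-j}$. Put
$\eps_n=\sum_{j\ge1}\lambda_{\max\{n,n_j\}}$. This sequence is nonincreasing and
$\sum\lambda_n\eps_n\le1$, so $\eps_n\to0$. Also
$1/h_n\ge\#\{j:n_j\le n\}\to\infty$. Apply Proposition \ref{convergence}(ii).
\cqfd

\begin{remark}{\rm
For $\lambda_n=n^{-\alpha}$ with $1/p<\alpha\le1$, one may take $\eps_n=n^{-b}$.
The conditions are $1-\alpha<b<\alpha$ if $p=2$, $1-\alpha<b<2\alpha-1$ if
$p=3/2$, and $1-\alpha<b<\alpha-1/2$ if $p=4/3$. On a ball, with nonincreasing
steps, we recover the $\ell^2$ condition of \cite{Bru77,Pas79} with (H1) in place
of bounded directions.}
\end{remark}

\section{Divergent runs}\label{divergent}

The runs below leave a segment of minimizers by long steps and then return to it,
slightly displaced. The next lemma shows that enough of these excursions fit
between the indices $m$ and $2m$ to cross the segment. Using a new coordinate at
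each step is a familiar device in complexity lower bounds \cite{NY83,HLR24}.

\begin{lemma}\label{crossing}
Let $\lambda_n=n^{-\alpha}$ with $0<\alpha\le1$. Given integers $m,N\ge1$ and
$\beta>0$, put
\[
Y=\frac{70\,m^{\alpha-1}}{\beta},\qquad k=\frac{9Y}{\sqrt N},\qquad G=2k\,m^\alpha,
\]
and assume
\begin{equation}\label{param}
N\beta^2\le70\,m^{2\alpha-1},\qquad Y\le1/4 .
\end{equation}
Define a convex function on $\R\times\R^N$ by
\[
\varphi(s,y)=\beta\|y\|+\beta\big(\|y\|-Y(2+s)\big)_++G\max_i\,(-y_i)_+ .
\]
Let $\xi_m=(s,0)$ with $-1\le s<1/2$. Then there are $m'\le2m$ and steps
$\xi_{n+1}=\xi_n-\lambda_nu_n$, $m\le n<m'$, with $u_n\in\partial\varphi(\xi_n)$
and $\|u_n\|\le2G$, that end at a point $(s',0)$ with $s'\ge1/2$. Every point
$(s,y)$ visited satisfies
\[
|s|\le1,\qquad y\in[0,k]^N,\qquad \|y\|\in\{0\}\cup[\beta\lambda_m/2,\,7Y].
\]
\end{lemma}

\proof
Write $\lambda=\lambda_m$, $\rho=\|y\|$ and $g=\rho-Y(2+s)$. The first condition
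in (\ref{param}) says that $\beta\lambda\le Y/N$. Let $(e_i)$ be the standard
basis of $\R^N$. At a point with $y\ge0$ and $y\ne0$, the following move is a
subgradient step:
\[
s\mapsto s+\vartheta\beta\lambda_nY,\qquad
y\mapsto\big(\rho-(1+\vartheta)\beta\lambda_n\big)\frac y\rho+\kappa e_i .
\]
Here $\vartheta=1$ if $g>0$, $\vartheta=0$ if $g<0$, and $\vartheta\in[0,1]$ is
free if $g=0$. The \emph{kick} $\kappa$ is either $0$ or, provided $y_i=0$, any
number in $[0,\lambda_nG]$. At $y=0$ with $|s|\le1$ we use the subgradient step
$(s,0)\mapsto(s,\kappa e_1)$. The subgradients involved have norm at most
$3\beta+G\le2G$, because $G=18Y/(\lambda\sqrt N)\ge18\beta$.

For $n\le2m$ we have $\lambda_n\ge\lambda/2$, so every kick $\kappa\le k$ is
allowed. We use such kicks freely and check at the end that the indices stay below
$2m$. The \emph{duration} of a group of steps is the sum of their step sizes. An
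excursion from $(s,0)$, with $-1\le s<1/2$, has three phases.

\ps
\emph{Ascent.} Make $N$ steps, taking $\vartheta=0$ when it is free. In the $i$th
step, kick the $i$th coordinate so that $\rho$ becomes $\rho_i$. Here
$\rho_i=4Y\sqrt{i/N}$ for $0\le i<N$, and $\rho_N\in[4Y,4Y+3\beta\lambda]$ is
chosen below. Since $\rho_i\ge2\beta\lambda$ for $i\ge1$, the coordinates already
kicked decrease and stay nonnegative. The $i$th kick satisfies
\[
\kappa^2\le\rho_i^2-\rho_{i-1}^2+4\rho_{i-1}\beta\lambda
\le(49+16)\,Y^2/N\le k^2 .
\]
The duration is at most $N\lambda\le Y/\beta$, so $s$ increases by at most $Y^2$.
The final value of $s$ does not depend on $\rho_N$, and the final value of $g$ lies
in $[Y,6Y]$.

\ps
\emph{Oblique descent.} While $g>0$, a step without kick lowers $g$ by
$(2+Y^2)\beta\lambda_n\le3\beta\lambda$. We can therefore choose $\rho_N$ so that
$g$ reaches exactly $0$. The duration lies between $Y/(3\beta)$ and $3Y/\beta$, so
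$s$ increases by an amount between $Y^2/3$ and $3Y^2$.

\ps
\emph{Landing.} Let $n$ be the current index. Now $\rho=Y(2+s)\in[Y,3Y]$, so
$\rho\ge\beta\lambda_n$. As the step sizes decrease, we can write
\[
\rho=\vartheta\beta\lambda_n+\beta(\lambda_n+\dots+\lambda_l)
\quad\mbox{with } \vartheta\in[0,1],\ l\ge n .
\]
Make one step with this $\vartheta$ and no kick. Afterwards $g<0$, and the steps
$n+1,\dots,l$, without kicks, lead exactly to $y=0$. The duration is at most
$3Y/\beta$, the variable $s$ increases by at most $Y^2$, and the nonzero values of
$\rho$ are at least $\beta\lambda_l$.

\ps
An excursion thus lasts at most $7Y/\beta$, and increases $s$ by an amount between
$Y^2/3$ and $5Y^2<1/2$. Repeat it until $s\ge1/2$. This takes at most
$\lceil9/(2Y^2)\rceil\le5/Y^2$ excursions, of total duration at most
\[
\frac{35}{\beta Y}=\frac{m\lambda}2\le\lambda_m+\dots+\lambda_{2m-1}.
\]
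So every step has index less than $2m$.
\cqfd

\noindent{\bf Proof of Theorem \ref{main}(b).}
Let $\Delta$ denote the diameter of $C$, and $V$ the closed span of $C-C$. Each
function $f$ below is nonnegative, finite on $C$ and zero somewhere on $C$, so it
defines a problem satisfying (H2'). At a zero of $f$ in $C$, a run may \emph{rest}
for as long as we wish, by taking $u_n=0$.

Suppose $\sum\lambda_n\eps_n=\infty$, and take $f=\delta_C$. For $x\in C$, the set
$\partial_{\eps_n}f(x)$ contains $(\eps_n/\Delta)B_\Hcal$. Starting from any index,
a run can therefore travel between two given points of $C$ in finitely many steps.
If it goes back and forth and rests long enough at each end, both points are
cluster points of $(\xb_n)$.

From now on $\sum\lambda_n\eps_n<\infty$. The terms of this series are
nonincreasing, so
\begin{equation}\label{small}
n^{1-\alpha}\eps_n\to0 .
\end{equation}

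Suppose $\alpha\le1/2$. Then $h_n\to\infty$ by (\ref{small}). Take again
$f=\delta_C$. Projecting onto $C$ a point of $(C+V)\setminus C$, we get $q_0\in C$
and a nonzero $\nu_0\in\partial f(q_0)\cap V$. Put
$\omega=\sup_{C-C}\la\nu_0,\cdot\ra>0$, and start at $q_0$. If $x_n=q_j$ and
$\nu_j\in\partial f(q_j)$, the choice $u_n=\nu_j/\eps_n$ leads to
\[
q_{j+1}=P_C(q_j-h_n\nu_j),\qquad
\nu_{j+1}=-\nu_j+(q_j-q_{j+1})/h_n\in\partial f(q_{j+1}).
\]
Rest before each such jump for so long that
$\|(-1)^j\nu_j-\nu_0\|\le\omega/(4\Delta)$ for all $j$. Then (H1) holds, and
$\la\nu_0,q_j\ra$ is alternately within $\omega/4$ of the maximum and of the
minimum of $\la\nu_0,\cdot\ra$ on $C$. With long enough rests, $\la\nu_0,\xb_n\ra$
has no limit.

\ps
There remains the range $1/2<\alpha\le1/p$, where $p$ is $3/2$ or $4/3$.
Multiplying $C$, $x_n$ and $u_n$ by $t>0$ and replacing $f$ by $t^2f(\cdot/t)$
preserves exact runs and (H1). So after a dilation and a translation we may assume
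that $[-2e_0,2e_0]\subset C$ for a unit vector $e_0$. If $p=3/2$, we take this
segment in $C\setminus\ri C$.

We shall choose parameters $m_j,N_j,\beta_j$ $(j\ge1)$ satisfying (\ref{param}).
Let $Y_j,k_j,G_j,\varphi_j$ be the associated objects of Lemma \ref{crossing}.
With $m_0=1$, we also require
\begin{equation}\label{glue}
\eps_{m_j}G_j\le1,\qquad \sigma_{m_j-1}\ge10\,\sigma_{2m_{j-1}} .
\end{equation}
We shall then find $z$, and a function $f$ vanishing on $z+[-e_0,e_0]\subset C$,
with the following property. For each $j$, the steps of Lemma \ref{crossing} stay
in $C$ and are subgradient steps for $f$, when they are read in suitable
orthonormal coordinates with origin $z$ and $s=(-1)^j\la e_0,x-z\ra$. We call these
steps the $j$th \emph{crossing}.

This will finish the proof. Indeed, start at $z$, begin the $j$th crossing at
index $m_j$, and rest between crossings. By (\ref{glue}), $\eps_n\|u_n\|\le2$ for
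all $n$, and
\[
(-1)^j\la e_0,\xb_{m_{j+1}-1}-z\ra\ge\frac9{10}\cdot\frac12-\frac1{10}>\frac13 .
\]

\ps
\emph{Case 1: $p=3/2$.} Take $z=0$. We first find an inward normal at $0$ that
points into $C$. The convex cone $K=\bigcup_{t>0}t\ri C$ is open in $V$ and does
not contain $0$. Put $K^*=\{e\in V:\la e,\cdot\ra\ge0\mbox{ on }C\}$. If $K$ and
$K^*$ were disjoint, some nonzero $q\in V$ would satisfy $\la q,\cdot\ra\ge0$ on
$K$ and $\la q,\cdot\ra\le0$ on $K^*$. Since $\ri C$ is dense in $C$, this would
give $q\in K^*$ and $\|q\|^2\le0$. So there is a unit vector $e\in K\cap K^*$. It
is orthogonal to $e_0$, and for some $t>0$ the set $C$ contains $se_0+ye$ whenever
$|s|\le1$ and $0\le y\le t$.

Take $N_j=1$ and $\beta_j=3^{-j}$. For fixed $j$, as $m_j\to\infty$, we have
$Y_j,k_j\to0$ and $G_j=O(m_j^{2\alpha-1})=O(m_j^{1-\alpha})$, because
$\alpha\le2/3$. By (\ref{small}) we can choose the $m_j$ successively so that
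(\ref{param}) and (\ref{glue}) hold, $k_j\le t$, and
\begin{equation}\label{scales}
9Y_{j+1}\le\beta_j\lambda_{m_j}/2 .
\end{equation}
In particular $Y_{j+1}\le Y_j/18$. With $y=\la e,x\ra$ and
$s_i=(-1)^i\la e_0,x\ra$, put $f(x)=+\infty$ if $y<0$, and otherwise
\[
f(x)=\sum_{i\ge1}3^{-i}\max\{0,\ y-Y_i(2+s_i),\ 2y-10Y_i\}.
\]
This function is convex, lower semicontinuous, and Lipschitz on $C$. For
$|s_i|\le1$, the $i$th maximum is $0$ if $y\le Y_i$. It equals $(y-Y_i(2+s_i))_+$
if $y\le7Y_i$, and $2y-10Y_i$ if $y\ge9Y_i$.

Consider a point of the $j$th crossing. If $y=0$, the direction used is a
nonpositive multiple of $e$, which is a subgradient of $f$. If $y>0$, then
$9Y_{j+1}\le y\le7Y_j$ by (\ref{scales}). The terms $i<j$ vanish there and admit
the subgradient $0$. The terms $i>j$ admit the subgradients $2\cdot3^{-i}e$, whose
sum is $\beta_je$. The term $i=j$ admits every subgradient of
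$\beta_j(y-Y_j(2+s_j))_+$. Hence every subgradient of $\varphi_j$ at this point is
a subgradient of $f$.

\ps
In the two remaining cases $p=4/3$, so that $\alpha-1/2\le1/4\le1-\alpha$. We
shall choose orthonormal vectors $e_0,e_1,\dots$ and disjoint sets $I_j$ of $N_j$
positive integers, and put
\[
f=\sum_{j\ge1}f_j,\qquad
f_j(x)=\varphi_j\big((-1)^j\la e_0,x-z\ra,\ (\la e_i,x-z\ra)_{i\in I_j}\big).
\]
The $f_j$ are nonnegative, convex and continuous, so $f$ is convex and lower
semicontinuous. During the $j$th crossing all other terms vanish, so the
subgradients of $f_j$ are subgradients of $f$. It suffices to arrange that
\begin{equation}\label{box}
z+se_0+\sum_{i\in I_j}y_ie_i\in C\quad\mbox{for } |s|\le1,\ 0\le y_i\le k_j,
\qquad\mbox{and}\qquad \sum_j\sup_Cf_j<\infty .
\end{equation}
For the second requirement we use
\begin{equation}\label{upper}
\varphi_j(s,y)\le2\beta_j\|y\|+\beta_jY_j|s|+G_j\max_i(-y_i)_+ .
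\end{equation}

\emph{Case 2: $C-C$ has empty interior in $V$.} Take $N_j=1$, $I_j=\{j\}$ and
$\beta_j=m_j^{\alpha-1/2}$. Then
\[
Y_j=70\,m_j^{-1/2},\qquad k_j=630\,m_j^{-1/2},\qquad
G_j=1260\,\beta_j\le1260\,m_j^{1/4}.
\]
By (\ref{small}), conditions (\ref{param}) and (\ref{glue}) hold once $m_j$ is
large. Given $e_0,\dots,e_{j-1}$, Proposition \ref{geometry}(i) provides a unit
vector $e_j\in X$, orthogonal to them, with $\eta=|e_j|\,|e_j|_*^2$ as small as we
wish. Put
\[
m_j=\big\lceil(630\cdot2^{j+1}|e_j|)^2\big\rceil,
\quad\mbox{so that}\quad k_j\le2^{-j-1}/|e_j| .
\]
For fixed $j$, as $\eta\to0$, we have $m_j\to\infty$, $G_j|e_j|_*=O(\sqrt\eta)$ and
$\beta_jY_j\to0$. Choose $\eta$ so small that (\ref{param}) and (\ref{glue}) hold
and
\[
(2\beta_j+G_j)|e_j|_*+\beta_jY_j\Delta\le2^{-j}.
\]
Choose $q_j\in C$ with $q_j+e_j/|e_j|\in C$, and put $z=\sum_{j\ge1}2^{-j-1}q_j$.
The inclusion in (\ref{box}) follows by convexity, the remaining weight $1/2$ being
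given to $2se_0$. For $x\in C$ we have $|\la e_j,x-z\ra|\le|e_j|_*$, so
(\ref{upper}) gives $\sup_Cf_j\le2^{-j}$.

\ps
\emph{Case 3: $C-C\supset rB_V$ for some $r>0$.} Let $e_i,q_i$ be given by
Proposition \ref{geometry}(ii). Take
\[
\beta_j=2^{-j},\qquad N_j=\lfloor c_j^2m_j^{2\alpha-1}\rfloor,\qquad
c_j=\min\{1,\ 2^{-2j-1}r/630\}.
\]
For fixed $j$, as $m_j\to\infty$, we have $N_j\to\infty$, $Y_j\to0$,
$k_j=O(m_j^{-1/2})$ and $G_j=O(m_j^{1/4})$. By (\ref{small}) we can choose the
$m_j$ so that (\ref{param}) and (\ref{glue}) hold and $G_jk_j\le2^{-j}$. Moreover,
\[
N_jk_j=630\cdot2^jm_j^{\alpha-1}\sqrt{N_j}
\le630\cdot2^jc_j\,m_j^{2\alpha-3/2}\le2^{-j-1}r .
\]
Choose the disjoint sets $I_j$ so that $2^{-i}\le k_j$ for $i\in I_j$, and put
\[
z=\sum_j\sum_{i\in I_j}(k_j/r)\,q_i .
\]
The weights add up to at most $1/2$. Since $0$, $2se_0$, $q_i$ and $q_i+re_i$ belong
to $C$, the inclusion in (\ref{box}) holds. For $x\in C$ and $i\in I_j$,
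Proposition \ref{geometry}(ii) gives
\[
-\la e_i,x-z\ra\le2^{-i}+k_j\Delta/r+2^{-i}\le(2+\Delta/r)\,k_j .
\]
By (\ref{upper}), $\sup_Cf_j\le(3\Delta+2+\Delta/r)\,2^{-j}$.
\cqfd

\begin{remark}{\rm
Theorem \ref{main}(b) concerns the convergence of the averages to a point, which is
the conclusion of \cite{LN13}. It does not say that the function values fail to
approach the minimum. Nor does it apply to step sizes that are divided by
$\max\{1,\|u_n\|\}$, as in \cite{BC14}, or otherwise adapted to the run.}
\end{remark}

\section{Arbitrary step sizes}

We now let the domain vary and be unbounded. Call step sizes and tolerances
\emph{admissible in $\Hcal$} if, for every problem in $\Hcal$ satisfying (H2),
every run satisfying (H1) converges in average.

\begin{theorem}\label{exact}
Let $(\lambda_n)$ be any step sizes and $(\eps_n)$ any tolerances.

{\rm(a)} If $\dim\Hcal=\infty$, they are admissible if and only if {\rm(\ref{LN})}
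holds. This remains true if only those runs are considered in which $u_n$ is the
element of least norm of $B^{\eps_n}x_n$. In particular, admissibility implies
$\sum\lambda_n^{4/3}<\infty$.

{\rm(b)} If $2\le\dim\Hcal<\infty$ and $(\lambda_n/\eps_n)$ is nonincreasing, they
are admissible if and only if $\sum\lambda_n\eps_n<\infty$ and
$\sum\lambda_n^2/\eps_n<\infty$.
\end{theorem}

\proof
Sufficiency in (a) is Theorem \ref{source}. In (b) it follows from Proposition
\ref{convergence}(i), since $\ri\D(A)\ne\emptyset$ in finite dimension (Minty
\cite{Min61}). Necessity follows from the three examples below. Each satisfies
(H1) and (H2'), and in each $\|\xb_n\|\to\infty$.
\cqfd

\begin{ex}{\rm
Suppose $\sum\lambda_n\eps_n=\infty$. Let $e$ be a unit vector, $K=\R_+e$,
$A=\partial\delta_K-e$ and $B=\partial\delta_K+e$. Then $A+B=\partial\delta_K$ is
maximal monotone, so it equals $T$, and $\Scal=K$. For $s>0$,
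\[
B^\eps(se)=\{u:1-\eps/s\le\la u,e\ra\le1\}.
\]
For $s\ge\eps$ the element of least norm is $(1-\eps/s)e$. The corresponding run
from $x_1=\eps_1e$ is $x_n=s_ne$ with $s_{n+1}=s_n+\lambda_n\eps_n/s_n$. Hence
$\|u_n\|\le1$ and $s_{n+1}^2\ge s_n^2+2\lambda_n\eps_n$, so $s_n\to\infty$.}
\end{ex}

\begin{ex}{\rm
Suppose $\sum h_n^2=\infty$ and let $e,e_0,e_1,\dots$ be orthonormal. Put $h_0=1$,
and for $n\ge1$,
\[
d_n=e_n-\rho_n\big(e_{n-1}-\tfrac34h_{n-1}e\big),\qquad
\eta_n=\tfrac14\rho_nh_{n-1},\qquad R_n=\frac{\eps_n}{\eta_n}+\frac1{\eps_n}.
\]
Here $\rho_n>0$ is so small that $\rho_nh_n\le h_{n-1}/2$,
$\rho_nh_{n-1}\le h_n/2$, $\eta_n\le\eps_n^2$ and $\|d_n\|\le2$. Let
\[
C=\Big\{e+\sum_{i\ge0}t_ie_i:\ (t_i)\in\ell^2,\ 0\le t_i\le h_i\Big\},\qquad
f(x)=\sup_{n\ge1}\,(-R_n\la d_n,x\ra)_+ .
\]
On $C$ we have $-R_n\la d_n,x\ra\le R_n\eta_n\le2\eps_n$, and $f(e)=0$. So
$(\partial\delta_C,\partial f)$ is a problem satisfying (H2'). Put
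\[
x_n=e+\sum_{i=0}^{n-2}(h_i-\rho_{i+1}h_{i+1})e_i+h_{n-1}e_{n-1},\qquad
u_n=-d_n/\eps_n .
\]
Then $x_{n+1}=P_C(x_n-\lambda_nu_n)$ and $\eps_n\|u_n\|\le2$. Since
$\la x_n,e_i\ra\ge h_i/2$ for $n>i$, Fatou's lemma gives $\|\xb_n\|\to\infty$.

It remains to identify $u_n$ as the element of least norm of
$(\partial f)^{\eps_n}x_n$. For $0\le t\le\eta_n$, the coordinate of $x_n+td_n$
along $e$ is at least $1$. Its coordinate along $e_i$ lies in $[h_i/2,h_i]$ for
$i<n$, and in $[0,h_i/8]$ for $i\ge n$. Hence $\la d_i,x_n+td_n\ra\ge0$ for all
$i\ne n$. Since $\la d_n,x_n\ra=-\eta_n$, we get
\[
f(x_n)=R_n\eta_n,\qquad f(z_n)=0\quad\mbox{for } z_n=x_n+\eta_nd_n/\|d_n\|^2 .
\]
Now $\la u_n,\cdot\ra\le f$ and $\la u_n,x_n\ra=\eta_n/\eps_n=f(x_n)-\eps_n$, so
$u_n\in\partial_{\eps_n}f(x_n)$. Conversely, let $u\in(\partial f)^{\eps_n}x_n$.
Testing against $(0,-R_nd_n)\in\partial f$ gives $\la u,x_n\ra\ge\eta_n/\eps_n$.
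Testing against $(tz_n,0)\in\partial f$ with $t\to\infty$ gives
$\la u,z_n\ra\le0$. Therefore
\[
\|u\|\ge\frac{\eta_n/\eps_n}{\|x_n-z_n\|}=\|u_n\| .
\]}
\end{ex}

\begin{ex}{\rm
Suppose $(h_n)$ is nonincreasing and $\sum\lambda_nh_n=\infty$. In a plane of
$\Hcal$ with orthonormal coordinates $(s,y)$, let $K$ be the half-plane $y\ge0$.
Let $J(s,y)=(-y,s)$, extended by $0$ on the orthogonal complement. Take
$A=\partial\delta_K$ and $B=J+\partial\delta_K$. Then $T=A+B=B$ and
$\Scal=\{(s,0):s\ge0\}$.

Start at $(1,0)$. At $x_n=(s_n,0)$, take $u_n=0$ if $\eps_ns_n>1$. Otherwise begin
an excursion by taking $u_n=(0,-1/\eps_n)$, which leads to $(s_n,h_n)$. While
$y_l>0$, take $u_l=Jx_l$, so that
\[
s_{l+1}=s_l+\lambda_ly_l,\qquad y_{l+1}=(y_l-\lambda_ls_l)_+ .
\]
Let $n'$ be the next index with $y_{n'}=0$. We have $s_l\ge1$, and
$\lambda_l\le\eps_1h_n$ for $l\ge n$. Hence $\sum_{n\le l<n'}\lambda_l\le ch_n$
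with $c=1+2\eps_1$. During the excursion $\|x_l\|\le s_n+ch_1^2+h_1$, so (H1) holds.

Each step satisfies $\la x_{l+1},x_l\ra\ge\|x_l\|^2$, so the norm never decreases.
Consequently
\[
s_{n'}^2\ge s_n^2+h_n^2\ge s_n^2+\frac1c\sum_{n\le l<n'}\lambda_lh_l .
\]
If the nondecreasing sequence $(s_n)$ were bounded, the excursions would eventually
follow one another without rest, and $\sum\lambda_lh_l$ would be finite. Thus
$s_n\to\infty$.}
\end{ex}

\end{document}
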